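# Overfitting and Causal Generalization for Arbitrary Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model fitted to confounded data has three errors: a training error $T$, a statistical risk $R^S$, and a causal risk $R^C$. Vankadara et al. (2022) computed the two risks for ridge regression and showed that, under independent causal mechanisms, causal learning calls for the larger penalty. We ask how the three errors are related when nothing is known about the regularizer. In a Gaussian linear model with generic confounding of size $\omega^2$ and $d/n\to\gamma$, we prove that every regularized least squares estimator of bounded risk asymptotically satisfies
$$1-\sqrt{T/R^S}\;\le\;\frac{\gamma}{2\omega^2}\,(R^C-R^S)\;\le\;1-T/R^S .$$
The penalty may be nonconvex or discontinuous, and the covariance, the causal parameter and the tuning rule are arbitrary. Both bounds are sharp, and they differ by at most a factor of two. They follow from a new inequality for degrees of freedom, whose two ends are reached by ridge regression and, in a sparse limit, by best subset selection. As a consequence, confounding harms no regularized estimator more than it harms an interpolator. However, the rule that causal learning needs stronger regularization fails for some nonconvex penalties, and we bound the failure sharply.

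## 1 Introduction

Suppose that we regress a target $y\in\mathbb R$ on covariates $x\in\mathbb R^d$ using $n$ observational samples, and then use the fit to predict the effect of interventions on $x$. This requires two steps of generalization. The step from the sample to the observational distribution fails through overfitting. The step from the observational to the interventional distribution fails through hidden confounding. A validation set measures the first failure but not the second.

Janzing (2019) argued that the two failures are analogous. Vankadara et al. (2022) made the comparison precise for ridge regression with isotropic covariates. Their analysis rests on the closed form of the estimator, so it does not tell us which conclusions belong to ridge regression and which belong to regularization as such. We therefore ask: *if we know only that a model was obtained by regularized least squares, what does its amount of overfitting say about its causal risk?*

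### 1.1 Motivation and Related Work

**Regularization for causal learning.** Janzing and Schölkopf (2018) observed that overfitting and generic confounding distort a regression vector in the same way. Janzing (2019) proved a population-level upper bound on the causal generalization gap in terms of the size of the function class, and suggested that causal learning needs stronger regularization. Vankadara et al. (2022) confirmed this for isotropic ridge regression under independent causal mechanisms (ICM). Patil et al. (2024) characterized ridge regression under general covariances and regression shifts. These works give no two-sided relation for general regularizers.

**Convex penalties.** Our analysis passes through the degrees of freedom $\mathrm{df}$ of the fit (Efron, 2004). The generalized cross-validation (GCV) formula of Craven and Wahba (1978) predicts $R^S\approx T/(1-\mathrm{df}/n)^2$. Bellec (2023) proved it for Gaussian designs and convex penalties under conditions such as strong convexity; see Bellec (2026) for related recent work. The lower bounds of Celentano and Montanari (2022) and Tan et al. (2026), which cover whole families of penalties, also assume convexity.

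**What is left without convexity?** Nonconvex estimators spend degrees of freedom on model search (Tibshirani, 2015). Their degrees of freedom need not decrease under regularization (Kaufman and Rosset, 2014) and can exceed $n$ (Janson et al., 2015). Precise analyses exist for particular nonconvex losses (Montanari and Saeed, 2026; Montanari and Zhou, 2026). For a general hypothesis class, the inequality of Gordon (1988) bounds $\sqrt{R^S}-\sqrt T$ from above by a Gaussian width (Zhou et al., 2021). We know of no earlier counterpart of the GCV formula for arbitrary classes.

### 1.2 Our Contributions

- **Overfitting determines the causal gap up to a factor of two (Section 3.1).** We prove the bounds in the abstract for every penalty. They follow from a result that does not involve confounding: the statistical risk of any regularized least squares estimator lies between $T/(1-\mathrm{df}/n)$ and $T/(1-\mathrm{df}/n)^2$, with $\mathrm{df}$ the realized degrees of freedom.
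- **The bounds are sharp (Section 3.2).** For $\gamma\ge1$, every value strictly between the two causal bounds occurs. Ridge regression and sparse best subset selection lie at opposite ends of the inequality for degrees of freedom.
- **Interpolation is the extreme case (Section 4).** Confounding can only worsen the standing of an interpolator relative to any regularized competitor.
- **Causal learning can need weaker regularization (Section 5).** We construct such penalties in the isotropic ICM model, for all values of its parameters. We also bound the size of the reversal, sharply for $\gamma\geq1$.

## 2 Problem Setup

We use the structural model of Vankadara et al. (2022),
$$z\sim\mathcal N(0,I_l),\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\qquad x=Mz,\qquad y=x^T\beta+z^T\alpha+\varepsilon,$$
with $\Sigma=MM^T$ invertible. Put $\Gamma=\Sigma^{-1}M\alpha$, $\tilde\beta=\beta+\Gamma$ and $\tilde\sigma^2=\sigma^2+\|\alpha\|^2-\|\Gamma\|_\Sigma^2$. An observational sample has the form
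$$Y=X\tilde\beta+\tilde\sigma\xi,$$
where $\xi\sim\mathcal N(0,I_n)$ is independent of $X$. The training error of $b\in\mathbb R^d$ is $T(b)=\|Y-Xb\|^2/n$. By Proposition 1 of that paper, its squared-loss risks under observation and under intervention are
$$R^S(b)=\|b-\tilde\beta\|_\Sigma^2+\tilde\sigma^2,\qquad R^C(b)=\|b-\beta\|_\Sigma^2+\tilde\sigma^2+\|\Gamma\|_\Sigma^2. \tag{1}$$
All limits are taken as $n,d\to\infty$ with $d/n\to\gamma\in(0,\infty)$ and $\tilde\sigma>0$ fixed.

**Generic confounding.** We assume that $\Sigma^{1/2}\Gamma\sim\mathcal N(0,\omega^2I_d/d)$ for a fixed $\omega>0$. This is the model $\alpha\sim\mathcal N(0,\omega^2I_l/d)$ of Janzing and Schölkopf (2018), conditioned on the component of $\alpha$ in $\ker M$. The matrix $\Sigma$ is unrestricted. So is $\beta$, which may be deterministic, or random and independent of $(\Gamma,X,\xi)$.

Our examples use the *isotropic ICM model*, in which moreover $\Sigma=I_d$ and $\beta\sim\mathcal N(0,r^2I_d/d)$.

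**Regularized learners.** A *learner* $\hat\beta$ is a measurable function of $(X,Y)$. We call it *regularized* if there are deterministic functions $P=P_n:\mathbb R^d\to\mathbb R\cup\{\infty\}$ and numbers $\delta_n\to0$ such that
$$T(\hat\beta)\le\inf\{T(b):P(b)\le P(\hat\beta)\}+\delta_n. \tag{2}$$
No regularity of $P$ is required, and $P$ may depend on $\Sigma$. Every minimizer of $T+\lambda P$ satisfies (2), even if $\lambda>0$ is chosen from the data. So does least squares over any fixed hypothesis class, and so does every interpolator. A learner has *bounded risk* if $R^S(\hat\beta)=O_P(1)$.

### 2.1 Three Measures of Overfitting

For a learner $\hat\beta$, define
$$\theta=\frac{T}{R^S},\qquad \Delta=\frac{\gamma}{2\omega^2}(R^C-R^S),\qquad \nu=\frac{\langle\xi,\,Y-X\hat\beta\rangle}{n\tilde\sigma}.$$

- The *train-to-test ratio* $\theta$ can be estimated with a validation set. It is $0$ for an interpolator and close to $1$ for a fixed predictor.
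- The *causal gap* $\Delta$ is the normalized increase in risk under interventions.
- The *residual fraction* $\nu$ is the share of the noise left unfitted. Its mean over $\xi$ is $1-\mathrm{df}/n$ under the covariance definition of degrees of freedom, so it includes the cost of model search.

The last two measures are equivalent for every algorithm, as we show in Appendix A.

**Proposition 1 (The Causal Gap Counts Degrees of Freedom).** *Under generic confounding, every learner of bounded risk satisfies $\Delta=1-\nu+o_P(1)$.*

## 3 Causal and Statistical Risk of Arbitrary Regularized Learners

### 3.1 Two-Sided Bounds

The following theorem is our main result. Proofs for this subsection are in Appendix B.

**Theorem 2 (Overfitting Controls the Causal Gap).** *Under generic confounding, every regularized learner of bounded risk satisfies*
$$1-\sqrt\theta-o_P(1)\;\le\;\Delta\;\le\;1-\theta+o_P(1). \tag{3}$$

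Since $1-\sqrt\theta\ge(1-\theta)/2$, we obtain, up to $o_P(1)$,
$$\frac{\omega^2}{\gamma}\cdot\frac{R^S-T}{R^S}\;\le\;R^C-R^S\;\le\;\frac{2\omega^2}{\gamma}\cdot\frac{R^S-T}{R^S}.$$
Thus no penalty can overfit without absorbing confounding, or absorb confounding without overfitting. If $\omega^2$ is known, the training and validation errors locate the causal risk within an interval of length at most $\omega^2/(2\gamma)$.

Theorem 2 follows from a statement about ordinary regression.

**Theorem 3 (GCV Without Convexity).** *Let $\tilde\beta$ be arbitrary and independent of $(X,\xi)$. Every regularized learner of bounded risk satisfies $\theta\le1+o_P(1)$ and*
$$\ell-o_P(1)\;\le\;\nu\;\le\;\sqrt\theta+o_P(1), \tag{4}$$
*where $\ell$ is the nonnegative root of $\tilde\sigma^2\ell^2+(R^S-\tilde\sigma^2)\ell=T$. In particular, $\nu\ge\theta-o_P(1)$.*

The GCV formula is the equality $\nu=\sqrt\theta$. Without convexity it survives as the upper bound in $T/\nu\le R^S\le T/\nu^2$. The proof shows where the difference comes from. It compares two independent draws from a Gibbs measure on the hypothesis class, and the defect $T-\nu^2R^S$ is proportional to the mean product of their squared distances in parameter space and in fitted values. This product is nonnegative, as in the proof of Gordon's inequality. We bound it from above using Talagrand's positivity principle from spin glass theory.

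Condition (2) is needed on both sides of (3). Take $\gamma>1$ in the isotropic ICM model. Twice the min-norm interpolator has residual $-Y$, so Proposition 1 gives $\Delta\to2$. Adding a long vector from $\ker X$ to a ridge fit makes $\theta$ small without changing $\nu$, which violates the lower bound.

### 3.2 Sharpness of the Bounds

Proofs for this subsection are in Appendix C. For $\nu_0\in((1-\gamma)_+,1)$, put
$$R_0(\nu_0)=\frac{\tilde\sigma^2+(r^2+\omega^2)(1-x)^2}{1-\gamma x^2},\qquad x=\frac{1-\nu_0}{\gamma}.$$
In the isotropic ICM model, the ridge estimator with limiting residual fraction $\nu_0$ has $R^S\to R_0(\nu_0)$ and $T\to\nu_0^2R_0(\nu_0)$. It therefore attains the lower bound in (3). Finite hypothesis classes fill the space between the bounds.

**Theorem 4 (Attainable Errors).** *In the isotropic ICM model, let $\nu_0\in((1-\gamma)_+,1)$, $A\ge R_0(\nu_0)$ and $E>0$. There are deterministic finite sets $\mathcal K_n\subset\mathbb R^d$ such that least squares over $\mathcal K_n$ satisfies, in probability,*
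$$R^S\to A+E,\qquad T\to\nu_0^2A+\nu_0E,\qquad\Delta\to1-\nu_0 .$$

As $E$ runs through $(0,\infty)$, the limit of $\theta$ runs through $(\nu_0^2,\nu_0)$. Hence for $\gamma\ge1$, the closure of the set of attainable limits $(\theta,\Delta)$ is exactly
$$\{0\le\theta\le1,\quad 1-\sqrt\theta\le\Delta\le1-\theta\}.$$

The end of (4) opposite to ridge regression is reached by a standard estimator.

**Proposition 5 (Best Subset Selection Is Extremal).** *Let $\Sigma=I_d$, $\tilde\beta=0$ and $\tilde\sigma=1$. Fix $h,\eta>0$. For an integer $m$, put $k=\lfloor nh/(2\log m)\rfloor$ and $d=km$. If $m$ is large enough, then with probability tending to one as $n\to\infty$, least squares over $k$-sparse vectors satisfies*
$$|T-e^{-h}|\le\eta,\qquad|\nu-e^{-h}|\le\eta,\qquad|R^S-(2-e^{-h})|\le\eta .$$

At these values $\ell=e^{-h}=\nu$. The GCV formula would predict the risk $e^h$, whereas the true risk is below $2$.

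## 4 Benign Causal Overfitting

Vankadara et al. (2022) showed that, under ICM with isotropic covariates, some ridge estimator has smaller causal risk than the min-norm interpolator. Theorem 2 compares an arbitrary interpolator with an arbitrary regularized learner. Proofs for this section and the next are in Appendix D.

**Corollary 6 (Confounding Works Against Interpolation).** *Assume generic confounding. Let $\hat\beta_0$ be an interpolator and $\hat\beta$ a regularized learner, both of bounded risk. Then*
$$R^C(\hat\beta_0)-R^C(\hat\beta)\;\ge\;R^S(\hat\beta_0)-R^S(\hat\beta)+\frac{2\omega^2}{\gamma}\,\theta(\hat\beta)-o_P(1).$$

Statistical optimality is therefore not enough for an interpolator to be causally optimal. It must beat each regularized competitor statistically by the margin $2\omega^2\theta/\gamma$.

## 5 On Optimal Regularization

Let $\hat\beta_\lambda$ minimize $T+\lambda P$. Suppose that for $\lambda$ in a set $\Lambda\subset(0,\infty)$, its three errors converge in probability to finite constants $\mathcal T_\lambda$, $\mathcal R^S_\lambda$ and $\mathcal R^C_\lambda$. Write $\theta_\lambda=\mathcal T_\lambda/\mathcal R^S_\lambda$, and let $\lambda_S$ and $\lambda_C$ be minimizers of the two limiting risks over $\Lambda$.

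**The order can be reversed.** For ridge regression in the isotropic ICM model, $\lambda_C>\lambda_S$ (Vankadara et al., 2022). In the same model, other penalties behave in the opposite way, even along paths that are almost optimal statistically.

**Theorem 7 (Causal Learning Can Need Weaker Regularization).** *Consider the isotropic ICM model with any parameters, and let $\eta>0$. There are deterministic penalties $P_n$ and a number $\lambda_0>0$ such that the limits exist on $\Lambda=(0,\infty)\setminus\{\lambda_0\}$ and all minimizers satisfy*
$$\lambda_C<\lambda_0<\lambda_S .$$
*Moreover, for every $\lambda\in\Lambda$, the risk $\mathcal R^S_\lambda$ is within $\eta$ of that of optimally tuned ridge regression.*

In the construction, the strongly regularized fit spends part of its degrees of freedom on search. The weakly regularized fit behaves almost like ridge regression and reaches a smaller training error with fewer degrees of freedom. By Proposition 1, it absorbs less confounding.

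**How far the reversal can go.** The next theorem gives what remains of the rule for general penalties.

**Theorem 8 (The Extent of the Reversal).** *Under generic confounding, the following hold for every penalty.*

1. *The train-to-test ratios satisfy $\theta_{\lambda_C}\ge\theta_{\lambda_S}^2$.*
2. *For every $\lambda<\lambda_S$ in $\Lambda$,*
$$\mathcal R^C_{\lambda_S}-\mathcal R^C_\lambda\le\frac{2\omega^2}{\gamma}\Big(\sqrt{\theta_{\lambda_S}}-\theta_{\lambda_S}\Big)\le\frac{\omega^2}{2\gamma}.$$

*For $\gamma\ge1$ and any prescribed $\theta_{\lambda_S}\in(0,1)$, part 1 and the first inequality of part 2 are each arbitrarily close to equality for suitable penalties in the isotropic ICM model.*

## 6 Discussion

Under generic confounding, the analogy between overfitting and confounding holds quantitatively for all of regularized least squares. The disadvantage of interpolation holds equally broadly. The ordering of the optimal regularization parameters, in contrast, depends on the penalty.

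Our results are asymptotic and use Gaussian covariates, noise and confounding. They concern approximate global minimizers, and need not apply to local optima. The penalties in Section 5 are built from exponentially large finite classes, and the examples that approach equality in Theorem 8 have large risk. We do not know whether the reversal occurs for the $\ell_0$ penalty. For $\gamma<1$ all bounds remain valid, but Theorem 4 fills only the part $\Delta<\gamma$ of the region.

## Appendix A. Proof of Proposition 1

In all appendices, $Z=X\Sigma^{-1/2}$ and $G=[\xi,Z]$. The matrix $G$ has independent standard normal entries. Hence $\|G\|_{\rm op}/\sqrt n$ has bounded moments of all orders, and is at most a constant with probability tending to one.

Condition on $\beta$ and $Z$. Put $\kappa=\omega^2/d$, $a=\Sigma^{1/2}\Gamma$, $w=\Sigma^{1/2}(\hat\beta-\beta)$ and $e=Y-X\hat\beta$. By (1), $R^C-R^S=2\langle a,w\rangle$. Define
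$$\psi=(a/\sqrt\kappa,\ \xi),\qquad\hat\psi=(w/\sqrt\kappa,\ e/\tilde\sigma),\qquad H=[\sqrt\kappa Z,\ \tilde\sigma I_n].$$
Then $\psi$ is standard normal in $\mathbb R^{d+n}$, and $H\psi=H\hat\psi=Y-X\beta$.

Let $\Pi$ project onto the row space of $H$, which has dimension $n$. We have $\Pi\hat\psi=\Pi\psi$. Also $\hat\psi$ is a function of $\Pi\psi$, so it is independent of $(I-\Pi)\psi$. Therefore
$$\frac{\langle a,w\rangle}{\kappa}+n\nu=\langle\psi,\hat\psi\rangle=\|\Pi\psi\|^2+\langle(I-\Pi)\psi,\hat\psi\rangle .$$
The first term is $\chi^2_n$. Given $\Pi\psi$, the second is centered normal with variance at most $\|w\|^2/\kappa+nT/\tilde\sigma^2$. This is $O_P(n)$, because $\|w\|\le\|a\|+\sqrt{R^S}$ and $nT\le\|G\|_{\rm op}^2R^S$. Divide by $n$ and use $\kappa n\to\omega^2/\gamma$. ∎

## Appendix B. Proofs for Section 3.1

We use Talagrand's positivity principle in the dimension-free form of Panchenko (2007, Theorem 1).

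**Positivity principle.** *For every $\epsilon>0$ there is $L(\epsilon)<\infty$ with the following property. In every dimension $d$ there is a random function $g$ on the unit sphere $S^{d-1}$, whose law is a mixture of centered Gaussian processes with variances at most $L(\epsilon)^2$, such that for every probability measure $\mu$ on $S^{d-1}$, the probability measure $\mu_g\propto e^g\mu$ satisfies*
$$\mathbb E\,\mu_g^{\otimes2}\{v^1\cdot v^2\le-\epsilon\}\le\epsilon .$$

For $t,\rho\ge0$ and $s>0$, let $\ell(t,s,\rho)$ be the nonnegative root of $s^2\ell^2+\rho^2\ell=t$. It is continuous in its arguments. For a nonempty set $V\subset S^{d-1}$, put
$$e_s(v)=s\xi+\rho Zv,\qquad f(s)=\mathbb E\inf_{v\in V}\|e_s(v)\|^2/n .$$
Then $f(s)\le s^2+\rho^2$, and $\sqrt f$ is $1$-Lipschitz. The quantity $\inf_V\|e_s\|$ is a $\sqrt{s^2+\rho^2}$-Lipschitz function of $G$. Gaussian concentration therefore gives
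$$\inf_{V}\|e_s\|^2/n=f(s)+o_P(1), \tag{5}$$
uniformly over $V$ and bounded $\rho$.

The key lemma controls how the smallest training error grows with the noise level.

**Lemma 9.** *Fix $0<s_1<s_2$ and $K<\infty$. Uniformly over $V$ and $\rho\le K$,*
$$\int_{s_1}^{s_2}2s\,\ell(f(s),s,\rho)\,ds-o(1)\;\le\; f(s_2)-f(s_1)\;\le\;\int_{s_1}^{s_2}2s\sqrt{\frac{f(s)}{s^2+\rho^2}}\,ds+o(1).$$

*Proof.* It suffices to show that every sequence $(V_n,\rho_n)$ has a subsequence along which the claim holds. By Arzelà–Ascoli, we may assume that $\rho_n\to\rho$ and that $f$ converges uniformly on $[s_1,s_2]$. From now on $f$ denotes the limit, for which we prove the inequalities without error terms.

Replacing $\rho_n$ by $\rho$ does not change the limit. Replacing $V_n$ by a $\delta$-net, which has at most $(3/\delta)^d$ points, changes $\sqrt f$ by $O(\delta)$. The inequalities are preserved under uniform limits. We may thus assume that $\rho_n=\rho$ and $\log|V_n|\le C_0n$ for a constant $C_0$.

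*Step 1: a Gibbs measure.* Let $\epsilon_n\to0$ so slowly that $L(\epsilon_n)=o(\sqrt n)$. Take the corresponding function $g$, independent of $G$. Then
$$\mathbb E\max_{V_n}|g|\le L(\epsilon_n)\sqrt{2\log(2|V_n|)}=o(n).$$
For $\tau>0$, let $\langle\cdot\rangle$ denote the average over independent draws $v,v^1,v^2$ from the probability measure on $V_n$ with weights proportional to
$$\exp\big(-\tau\|e_s(v)\|^2/2+g(v)\big).$$
Consider the convex function
$$\Psi_n(p_1,p_2)=\frac1n\log\sum_{v\in V_n}\exp\Big(-\frac{p_1}2\|\rho Zv\|^2-p_2\,\xi\cdot\rho Zv+g(v)\Big).$$
Our weights correspond to $(p_1,p_2)=(\tau,\tau s)$.

Deleting $g$ changes $\Psi_n$ by $o(1)$ in $L^1$. Without $g$, the gradient of $\Psi_n$ in $G$ has norm $O(\|G\|_{\rm op}/n)$, so its variance is $O(1/n)$ by the Poincaré inequality. The functions $\mathbb E\Psi_n$ are convex and locally uniformly bounded. Along a subsequence, $\Psi_n$ therefore converges pointwise in probability to a deterministic convex function $\Psi$.

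Suppose that $\Psi$ is differentiable at $(\tau,\tau s)$. Under $\mathbb E\langle\cdot\rangle$, the variables $\|\rho Zv\|^2/n$ and $\xi\cdot\rho Zv/n$ then converge in probability to $-2\partial_1\Psi$ and $-\partial_2\Psi$. For example, Markov's inequality bounds the Gibbs probability of $\{\xi\cdot\rho Zv/n\ge-\partial_2\Psi+\eta\}$ by
$$\exp\big(n[\Psi_n(\tau,\tau s-h)-\Psi_n(\tau,\tau s)+h\,\partial_2\Psi-h\eta]\big),$$
and the bracket has a negative limit for small $h>0$. The other three tails are treated identically.

It follows that there are constants $t$ and $\nu$, depending on $(\tau,s)$, such that
$$\|e_s(v)\|^2/n\to t,\qquad \xi\cdot e_s(v)/(ns)\to\nu . \tag{6}$$
The convergence holds in $L^2(\mathbb E\langle\cdot\rangle)$, since both variables are $O(\|G\|_{\rm op}^2/n)$.

Put $f_\tau(s)=s^2-2\Psi(\tau,\tau s)/\tau$. A sum lies between its largest term and $|V_n|$ times that term, and the Gibbs measure has entropy at most $C_0n$. Together with (5) and the definition of $\nu$, these facts give
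$$|f_\tau(s)-f(s)|\le2C_0/\tau,\qquad|t-f(s)|\le2C_0/\tau,\qquad f_\tau'(s)=2s\nu . \tag{7}$$
The first bound holds for every $s\in[s_1,s_2]$, and the other two statements hold at points of differentiability.

*Step 2: three integrations by parts.* Write $e^j=e_s(v^j)$ and $q=v^1\cdot v^2$. Define the bounded nonnegative sequences
$$J=\frac{\tau}{2n}\mathbb E\langle\|e^1-e^2\|^2\rangle,\qquad\chi=\tau\rho^2\,\mathbb E\langle1-q\rangle,\qquad D=\frac\tau{2n}\mathbb E\langle\|e^1-e^2\|^2(1-q)\rangle .$$
The log-weight has derivative $-\tau se_i$ in $\xi_i$ and $-\tau\rho e_iv_j$ in $Z_{ij}$. Gaussian integration by parts, once in $\xi$ and twice in $Z$, gives
$$
\begin{aligned}
\mathbb E\langle\xi\cdot e\rangle&=sn-\tau s\,\mathbb E\langle e^1\cdot(e^1-e^2)\rangle,\\
\mathbb E\langle\xi\cdot\rho Zv\rangle&=-\tau\rho^2\,\mathbb E\langle\xi\cdot e^1-(\xi\cdot e^2)\,q\rangle,\\
\mathbb E\langle e\cdot\rho Zv\rangle&=n\rho^2-\tau\rho^2\,\mathbb E\langle\|e^1\|^2-(e^1\cdot e^2)\,q\rangle .
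\end{aligned}
$$
By exchangeability of the two draws, the three Gibbs averages on the right equal, respectively,
$$\tfrac12\langle\|e^1-e^2\|^2\rangle,\qquad\langle(\xi\cdot e^1)(1-q)\rangle,\qquad\langle\|e^1\|^2(1-q)+\tfrac12\|e^1-e^2\|^2q\rangle .$$
On the left, substitute $\rho Zv=e-s\xi$. By (6), up to errors $o(1)$,
$$\nu=1-J,\qquad\nu-1=-\nu\chi,\qquad t-s^2\nu=\rho^2-t\chi-\rho^2(J-D).$$
The second relation reads $\nu(1+\chi)=1+o(1)$, so $\nu>0$. The first and third give $t(1+\chi)=(s^2+\rho^2)\nu+\rho^2D+o(1)$. Multiplying by $\nu$,
$$t=(s^2+\rho^2)\nu^2+\rho^2\nu D+o(1). \tag{8}$$

*Step 3: bounding $D$.* Apply the positivity principle conditionally on $G$. It gives $\mathbb E\langle\mathbf 1\{q\le-\epsilon_n\}\rangle\le\epsilon_n$. By Cauchy–Schwarz,
$$J-D=\frac\tau{2n}\mathbb E\langle\|e^1-e^2\|^2q\rangle\ge-o(1).$$
Hence $0\le D\le1-\nu+o(1)$. Now (8) yields
$$(s^2+\rho^2)\nu^2\le t\le s^2\nu^2+\rho^2\nu,$$
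that is, $\ell(t,s,\rho)\le\nu\le\sqrt{t/(s^2+\rho^2)}$.

By Fubini's theorem, for almost every $\tau$ the function $\Psi$ is differentiable at $(\tau,\tau s)$ for almost every $s$. For such $\tau$, integrate $f_\tau'=2s\nu$ over $[s_1,s_2]$, which is allowed because $f_\tau$ is Lipschitz there. Letting $\tau\to\infty$ and using (7) proves the lemma. ∎

**Proof of Theorem 3.** Condition on $\tilde\beta$; all bounds below are uniform in it. Parameterize $b$ by $u=\Sigma^{1/2}(\tilde\beta-b)$. The residual is then $\tilde\sigma\xi+Zu$, and $R^S=\tilde\sigma^2+\|u\|^2$.

Fix $K,\eta>0$. Call $u$ *good* if $\theta\le1+\eta$ and $\ell-\eta\le\nu\le\sqrt\theta+\eta$ at $u$. Since the learner has bounded risk, it suffices to show that the probability that its output $\hat u$ has norm at most $K-1$ and is not good tends to zero.

*One class in a thin shell.* We claim that some $\delta\in(0,1)$ has the following property. Let $U$ be a deterministic nonempty subset of a shell $\{\rho-\delta\le\|u\|\le\rho\}$ with $\rho\le K$. Then, with probability tending to one uniformly in $U$, every $u\in U$ with $\sqrt{T(u)}\le\inf_U\sqrt T+3\delta$ is good.

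Let $V$ be the set of directions $v=u/\|u\|$, with an arbitrary direction assigned to $u=0$, and write $s=\tilde\sigma$. By Lemma 9 and the equicontinuity of $f$, we can fix $h\in(0,s/2)$ such that, for large $n$ and all $(V,\rho)$,
$$
\begin{aligned}
\frac{f(s+h)-f(s)-h^2}{2sh}&\ge\ell(f(s),s,\rho)-\frac\eta2,\\
\frac{f(s)-f(s-h)+h^2}{2sh}&\le\sqrt{\frac{f(s)}{s^2+\rho^2}}+\frac\eta2 .
\end{aligned}
$$
Work on the event that $\|G\|_{\rm op}\le C\sqrt n$, that $|\|\xi\|^2/n-1|\le\delta$, and that the error in (5) is at most $\delta$ at $s$ and $s\pm h$. Its probability tends to one uniformly.

On this event, replacing $u$ by $\rho v$ changes $T$, $R^S$ and $\nu$ by $O(\delta)$. A point $u$ as in the claim therefore has $T(u)=f(s)+O(\delta)$ and
$$f(s\pm h)-\delta\le\|e_{s\pm h}(v)\|^2/n=f(s)\pm2sh\,\nu(u)+h^2+O(\delta).$$
Thus $\nu(u)$ lies between the two quotients above, up to $O(\delta/h)$. Also $f(s)\le s^2+\rho^2$ gives $\theta\le1+O(\delta)$. Taking $\delta$ small proves the claim.

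*All sublevel sets at once.* Cover $\{\|u\|\le K-1\}$ by finitely many such shells, and fix one of them. Let $U_p$ be the set of its points at which the penalty is at most $p$. For nonempty $U_p$, put $m_p=\inf_{U_p}\sqrt T$. These functions of $G$ are nonincreasing in $p$, are $O(n^{-1/2})$-Lipschitz, and have bounded means.

Divide the indices $p$ into $O(1/\delta)$ groups so that the means $\mathbb Em_p$ within a group lie in a closed interval of length $\delta$. For a group $I$, the functions $\inf_{I}m_p$ and $\sup_{I}m_p$ have the same Lipschitz bound. They are monotone limits of sequences from the group, so their means lie in the same interval. By concentration, $\sup_Im_p\le\inf_Im_p+2\delta$ with probability tending to one.

If $\hat u$ lies in this shell and $P(\hat\beta)\in I$, then $\hat u\in U_I:=\bigcup_{p\in I}U_p$. For large $n$, condition (2) gives
$$\sqrt{T(\hat u)}\le\sup_Im_p+\sqrt{\delta_n}\le\inf_{U_I}\sqrt T+3\delta .$$
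The number of sets $U_I$ is bounded independently of $n$. The claim and a union bound prove (4) and $\theta\le1+o_P(1)$.

Finally, if $\ell\le1$, its defining equation gives $T\le R^S\ell$. Hence $\ell\ge\min\{\theta,1\}=\theta-o_P(1)$. ∎

**Proof of Theorem 2.** Combine Theorem 3 with Proposition 1. ∎

## Appendix C. Proofs for Section 3.2

**Proof of Theorem 4.** We use a standard idea from random coding and the random energy model (Derrida, 1981; Dembo and Kontoyiannis, 2002): the best of exponentially many independent draws resembles a draw from an exponentially tilted measure.

*Step 1: shifted ridge regression.* Let $\hat\Sigma=X^TX/n$, let $\mu$ be the Marchenko–Pastur law, and put $x(\lambda)=\int u/(u+\lambda)\,d\mu(u)$. This function maps $(0,\infty)$ onto $(0,\min\{1,1/\gamma\})$. The Marchenko–Pastur equation and its derivative in $\lambda$ give
$$\lambda x=(1-x)(1-\gamma x),\qquad\int\frac{u\,d\mu(u)}{(u+\lambda)^2}=\frac{x^2}{1-\gamma x^2}. \tag{9}$$
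Choose $\lambda$ with $1-\gamma x=\nu_0$. Then choose $S\ge r^2+\omega^2$ with
$$A=\frac{\tilde\sigma^2+S(1-x)^2}{1-\gamma x^2}.$$
Draw $b_0\sim\mathcal N(0,(S-r^2-\omega^2)I_d/d)$ independently, so that $\tilde\beta-b_0\sim\mathcal N(0,SI_d/d)$. Let $\bar b$ minimize $T(b)+\lambda\|b-b_0\|^2$. Its residual is $\lambda(XX^T/n+\lambda I)^{-1}(Y-Xb_0)$. Concentration of Gaussian quadratic forms and (9) give
$$
\begin{aligned}
R^S(\bar b)&\to\tilde\sigma^2+\int\frac{S\lambda^2+\tilde\sigma^2\gamma u}{(u+\lambda)^2}\,d\mu=A,\\
T(\bar b)&\to\tilde\sigma^2(1-\gamma)+\lambda^2\int\frac{Su+\tilde\sigma^2\gamma}{(u+\lambda)^2}\,d\mu=\nu_0^2A .
\end{aligned}
$$
Moreover,
$$\langle\Gamma,\bar b-\beta\rangle=\Gamma^T\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\Gamma+o_P(1)\to\omega^2x,$$
so $\Delta(\bar b)\to1-\nu_0$. The case $b_0=0$ gives the ridge formulas of Section 3.2.

*Step 2: the tilted measure.* Put $t=E\lambda/(\gamma(1-x))$ and $\pi=\mathcal N(b_0,tI_d/(n\lambda))$. Define the probability measure
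$$\pi_*(db)=W^{-1}e^{-nT(b)/(2t)}\pi(db),$$
which equals $\mathcal N\big(\bar b,\tfrac tn(\hat\Sigma+\lambda I)^{-1}\big)$. Its normalizing constant satisfies
$$-\frac1n\log W=\frac1{2n}\log\det(I+\hat\Sigma/\lambda)+\frac{T(\bar b)+\lambda\|\bar b-b_0\|^2}{2t},$$
which converges in probability to a constant $w_*$.

Averaging over $\pi_*$ adds $\frac tn\operatorname{tr}(\hat\Sigma+\lambda I)^{-1}\to E$ to $R^S(\bar b)$. It adds $\frac tn\operatorname{tr}\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\to\nu_0E$ to $T(\bar b)$, and leaves the affine function $\Delta$ unchanged. So the three means converge to the values in the theorem. Write $T_*=\nu_0^2A+\nu_0E$.

Let $B_\epsilon$ be the set of $b$ at which one of $T,R^S,\Delta$ is more than $\epsilon$ from its target. With probability tending to one, $\sqrt T$, $\sqrt{R^S}$ and $\Delta$ are $O(1)$-Lipschitz in $b$. Gaussian concentration then gives $\pi_*(B_\epsilon)\le e^{-c_\epsilon n}$ for some $c_\epsilon>0$, with probability tending to one.

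*Step 3: the class.* Put $I_*=w_*-T_*/(2t)$ and fix $0<\eta<c_\epsilon/2$. Changing measure from $\pi_*$ to $\pi$ gives
$$
\begin{aligned}
\pi(|T-T_*|\le t\eta)&\ge e^{-n(I_*+\eta/2+o_P(1))},\\
\pi(B_\epsilon\cap\{T\le T_*+t\eta\})&\le e^{-n(I_*-\eta/2+c_\epsilon-o_P(1))}.
\end{aligned}
$$
The first bound, valid for all small $\eta$, also shows that $I_*\ge0$.

Let $\mathcal K_n$ consist of $\lceil e^{n(I_*+\eta)}\rceil$ independent draws from $\pi$. By the first bound, with probability tending to one some draw has $T\le T_*+t\eta$. By the second bound and a union bound, no such draw lies in $B_\epsilon$. Hence the least squares solution lies outside $B_\epsilon$.

Let $\epsilon$ and $\eta$ tend to zero sufficiently slowly. The random class is independent of $(\beta,\Gamma,X,\xi)$. For each $n$, fix a realization whose failure probability is at most the average. ∎

**Proof of Proposition 5.** Write $p=h/(2\log m)$, and let $o_m(1)$ denote constants that vanish as $m\to\infty$. For a fixed set $J$ of $k$ columns, let $b_J$ be the least squares fit and put $U_J=nT(b_J)/\|\xi\|^2$. Rotation invariance and the law of an inverse Wishart quadratic form give
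$$U_J\sim\mathrm{Beta}\Big(\frac{n-k}2,\frac k2\Big),\qquad\|b_J\|^2=\frac{\|\xi\|^2(1-U_J)}{Q_J},$$
where $Q_J\sim\chi^2_{n-k+1}$ is independent of $(\xi,U_J)$.

For shape parameters $a>0$ and $b\ge1$, the Beta distribution function is at most $u^a/(aB(a,b))$. Also $\binom dk\le(em)^k$. By Stirling's formula, for fixed $u\in(0,1)$,
$$\frac1n\log\Big[\binom dk\,\mathbb P(U_J\le u)\Big]\le\frac{h+\log u}2+o_m(1)+o(1). \tag{10}$$
Thus $\min_JU_J\ge e^{-h-o_m(1)}$ with probability tending to one.

For the reverse bound, split the columns into $k$ blocks of size $m$. From each block in turn, take the column with the largest absolute inner product with the current residual, and subtract from the residual its projection onto this column. The squared norm is multiplied by independent factors $(1+N^2/Q)^{-1}$. Here $N^2$ is the largest of $m$ independent squared standard normals, and $Q\sim\chi^2_{n-1}$ is independent of $N$. The product converges in probability to $e^{-p\,\mathbb EN^2}$. Since $\mathbb EN^2\sim2\log m$, we obtain $\min_JU_J\le e^{-h+o_m(1)}$ with probability tending to one.

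For $\epsilon>0$, the event $|Q_J/(n-k+1)-1|>\epsilon$ has probability at most $2e^{-c_\epsilon n}$, with $c_\epsilon$ independent of large $m$. By independence and (10), for large $m$, with probability tending to one no set $J$ with $U_J\le e^{-h+o_m(1)}$ has this property. This gives the claims for $T$ and for $R^S=1+\|b_J\|^2$. Finally, the residual is orthogonal to the fit, so $\nu=T$. ∎

## Appendix D. Proofs for Sections 4 and 5

Write $c=2\omega^2/\gamma$, so that $R^C=R^S+c\Delta$.

**Proof of Corollary 6.** Theorem 2 gives $\Delta(\hat\beta_0)=1+o_P(1)$ and $\Delta(\hat\beta)\le1-\theta(\hat\beta)+o_P(1)$. Subtract the two and multiply by $c$. ∎

**Proof of Theorem 7.** Take two classes $\mathcal K^1,\mathcal K^2$ from Theorem 4, with parameters $(\nu_j,A_j,E_j)$, limiting training errors $T_j$ and limiting statistical risks $R_j$. Suppose that
$$T_1<T_2,\qquad0<R_1-R_2<c(\nu_1-\nu_2). \tag{11}$$
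Let $P$ equal $0$ on $\mathcal K^2$, $1$ on $\mathcal K^1\setminus\mathcal K^2$, and $\infty$ elsewhere. Put $\lambda_0=T_2-T_1$.

With probability tending to one, $\hat\beta_\lambda$ is the least squares solution over $\mathcal K^1$ if $\lambda<\lambda_0$, and over $\mathcal K^2$ if $\lambda>\lambda_0$. By (11), the first has strictly smaller causal risk and the second has strictly smaller statistical risk.

It remains to arrange (11). Let $\nu_2$ be the residual fraction of ridge regression at its statistically optimal parameter $\gamma\tilde\sigma^2/(r^2+\omega^2)$. Take $A_2=R_0(\nu_2)$ and $E_2=\eta/2$, so that $T_2>\nu_2^2R_2$. For small $h>0$, take
$$\nu_1=\nu_2+h,\qquad E_1=h,\qquad A_1=R_2+h^2-h .$$
By continuity, $A_1\ge R_0(\nu_1)$ for small $h$. We have $R_1-R_2=h^2$, and $T_1\to\nu_2^2R_2$ as $h\to0$. So for small $h$, (11) holds and both risks are within $\eta$ of $R_0(\nu_2)$. ∎

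**Proof of Theorem 8.** Let $\Delta_\lambda$ be the limiting causal gap. The optimality of $\lambda_S$ and $\lambda_C$ gives $\Delta_{\lambda_C}\le\Delta_{\lambda_S}$. By Theorem 2, $1-\sqrt{\theta_{\lambda_C}}\le1-\theta_{\lambda_S}$, which is part 1.

For $\lambda<\lambda_S$, adding the optimality inequalities of the two fits gives $P(\hat\beta_\lambda)\ge P(\hat\beta_{\lambda_S})$, and hence $\mathcal T_\lambda\le\mathcal T_{\lambda_S}$. Since $\mathcal R^S_\lambda\ge\mathcal R^S_{\lambda_S}$, we have $\theta_\lambda\le\theta_{\lambda_S}$. Therefore
$$\mathcal R^C_{\lambda_S}-\mathcal R^C_\lambda\le c(\Delta_{\lambda_S}-\Delta_\lambda)\le c\big(\sqrt{\theta_\lambda}-\theta_{\lambda_S}\big)\le c\big(\sqrt{\theta_{\lambda_S}}-\theta_{\lambda_S}\big)\le c/4 .$$

For sharpness, let $\gamma\ge1$ and fix $\theta_2\in(0,1)$. Choose $\theta_1\in(\theta_2^2,\theta_2)$, and then $\nu_1,\nu_2$ with $\theta_2<\nu_2<\nu_1<\sqrt{\theta_1}$. This ensures $\nu_j^2<\theta_j<\nu_j$ for $j=1,2$. By Theorem 4, the pair $(\theta_j,\nu_j)$ is attained at every sufficiently large risk $R_j$, using
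$$E_j=R_j\,\frac{\theta_j-\nu_j^2}{\nu_j-\nu_j^2},\qquad A_j=R_j-E_j .$$
Take $R_2$ large and $R_1=R_2+\epsilon$ with $\epsilon>0$ small. Then (11) holds, and the resulting penalty has
$$\theta_{\lambda_S}=\theta_2,\qquad\theta_{\lambda_C}=\theta_1,\qquad\mathcal R^C_{\lambda_S}-\mathcal R^C_{\lambda_C}=c(\nu_1-\nu_2)-\epsilon .$$
Letting $\theta_1\downarrow\theta_2^2$ approaches equality in part 1. Letting $\theta_1\uparrow\theta_2$, $\nu_1\uparrow\sqrt{\theta_1}$, $\nu_2\downarrow\theta_2$ and $\epsilon\downarrow0$ approaches equality in the first inequality of part 2. ∎
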